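\documentclass[a4paper,11pt,oneside,reqno]{amsart}
\usepackage[width=15cm,height=22cm]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}

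\title[Random permutation matrices with few additional entries]{Smallest Singular Value for Random Permutation Matrices with Few Additional Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{15B52, 60B20, 60C05}
\keywords{Random Matrices, Least Singular Values, Random Permutations, Sparse Perturbations}

\begin{abstract}
We determine how well a random complex $N\times N$ matrix $X$, with norm at most one and at most $N+r$ nonzero entries, can regularize an arbitrary fixed matrix $D$ with $\|D\|\le K$. For $N$ large, $2\le r\le N$ and $K\ge2$, the best lower bound on the smallest singular value of $D+X$ that such an $X$ can guarantee with probability $1/2$ is $K^{-\Theta((N/r)\log r)}$. It is attained by a rescaled random permutation matrix with random phases, to which at most $r$ suitably placed entries are added. Thus, for fixed $K$ and any fixed $\epsilon>0$, a polynomial lower bound can be achieved with $(1+\epsilon)N$ nonzero entries, and it cannot be achieved with $N+o(N)$.
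\end{abstract}

\maketitle

\section{Introduction}

Adding a random matrix $X$ to a fixed $N\times N$ matrix $D$ usually keeps the smallest singular value $s_{\min}(D+X)$ above a negative power of $N$. Estimates of this kind underlie the circular law \cite{TV} and the smoothed analysis of matrix algorithms. When $X$ is Haar distributed on the unitary group, Rudelson and Vershynin \cite{RV14} proved that $\bbP[s_{\min}(D+X)\le t]\le t^cN^C$ for every $D$.

In \cite{BD}, Ben Arous and Dang proposed to carry such estimates over to sparse matrices, beginning with the sparsest invertible ones, the permutation matrices. They obtained polynomial bounds when $D$ is diagonal with i.i.d.\ entries, under regularity assumptions and a nonzero drift condition on their law.

For an arbitrary bounded $D$, the results that we know of require many more entries. Tao and Vu \cite[Theorem 2.9]{TV} obtain a polynomial bound with about $N^{1+a}$ random entries, for any fixed $a>0$. Shah, Srivastava and Zeng \cite{SSZ} use $O(N\log^6N)$ entries, and their bound is quasi-polynomial. Both results allow $\|D\|$ to grow polynomially. Chenakkod, Derezi\'nski, Dong and Rudelson \cite{CDDR} reach the order $1/N$ with a perturbation described by $O(N)$ numbers, but their matrix is dense. Sparser models are treated in \cite{LLTTY,RT,SSS,HH} when $D$ is a multiple of the identity. Zeng \cite{Ze} observed that an estimate for sparse independent entries must depend on $D$, for instance through its norm.

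In this paper we show that permutation matrices lie exactly at the threshold of sparsity. No random matrix of bounded norm with $N+o(N)$ nonzero entries gives a polynomial bound for all bounded $D$. On the other hand, a random permutation matrix with random phases does so once $\epsilon N$ entries are added to it. More precisely, for every number of entries between $N+2$ and $2N$, we find the optimal value of $\log(1/s_{\min})$ up to an absolute constant factor, including its dependence on $\|D\|$. The construction relies on a result about the deletion of random columns from a fixed matrix, given in Appendix~\ref{appendix}.

\subsection{Statements of results}

Throughout, $\|\cdot\|$ is the Euclidean or the operator norm, and $[N]=\{1,\dots,N\}$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

\begin{definition}
A random $N\times N$ complex matrix $X$ is \emph{$r$-admissible} if, almost surely, $\|X\|\le1$ and $X$ has at most $N+r$ nonzero entries.
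\end{definition}

No independence or symmetry is assumed. The bound on the norm is needed, since a large multiple of the identity trivially regularizes all matrices of smaller norm. We start with an upper bound on $s_{\min}$ which applies to every admissible matrix.

\begin{theorem}\label{Obstruction}
Let $2\le r\le N$ and $K\ge2$, and let $X$ be $r$-admissible. There is a deterministic matrix $D$ with $\|D\|=K$ such that
\begin{equation}
\bbP\Big[s_{\min}(D+X)\le K^{-\lfloor \frac{N\log r}{4r}\rfloor}\Big]\ge 1-\frac{\log r}{4\sqrt r}>\frac45 .
\end{equation}
One can take for $D$ a permutation matrix multiplied by $K$, with one entry erased. If the law of $X$ is invariant under permutations of the rows, one can take $D$ diagonal.
\end{theorem}

\begin{example}
A uniform random permutation matrix $X$, with or without random phases, is $2$-admissible. For $D=\mathrm{diag}(0,2,\dots,2)$ and $N$ large, we thus have $s_{\min}(D+X)\le e^{-cN}$ with probability at least $4/5$.
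\end{example}

Our main result is that Theorem~\ref{Obstruction} is sharp in its whole range, up to the constant in the exponent. By a \emph{random permutation matrix with phases} we mean the matrix $M$ given by
\begin{equation}\label{defM}
Me_j=\zeta_je_{\sigma(j)},
\end{equation}
where $\sigma$ is a random permutation and the $\zeta_j$ are i.i.d., uniform on the unit circle and independent of $\sigma$.

\begin{theorem}\label{Construction}
There are absolute constants $C$ and $C_0$ such that, for all $2\le r\le N$, there is an $r$-admissible matrix $X$ with the following properties.
\begin{enumerate}
\item For every $K\ge2$ and every deterministic complex matrix $D$ with $\|D\|\le K$,
\begin{equation}
\bbP\Big[s_{\min}(D+X)\le K^{-C\frac{N\log r}{r}}\Big]\le\frac1r .
\end{equation}
\item $C_0X=M+W$, where $M$ is a uniform random permutation matrix with phases, and $W$ is a random matrix (not independent of $M$) with at most $r$ nonzero entries.
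\end{enumerate}
\end{theorem}

For $r=\lfloor\epsilon N\rfloor$, with $0<\epsilon\le1$ fixed and $N$ large, the two theorems show that the optimal bound is $N^{-\Theta(\epsilon^{-1}\log K)}$. On the other hand, $N\log r/(r\log N)$ tends to infinity when $r\ge2$ and $r/N\to0$. This gives the threshold.

\begin{corollary}
Fix $K\ge2$ and a sequence of integers $r_N\ge0$. The following are equivalent.
\begin{enumerate}
\item There are $b>0$ and $r_N$-admissible matrices $X_N$ such that, for all large $N$,
\[
\sup_{\|D\|\le K}\bbP[s_{\min}(D+X_N)\le N^{-b}]\le\tfrac12 .
\]
\item $\liminf_{N\to\infty} r_N/N>0$.
\end{enumerate}
When these conditions hold, the probability in the first can be made $O(1/N)$.
\end{corollary}

\begin{remark}
The matrix $X$ of Theorem~\ref{Construction} depends neither on $D$ nor on $K$. It has continuous complex entries and is not unitary. We make no claim about real or unitary perturbations attaining the same bound, or about the best constant $C$. The matrix $D$ of Theorem~\ref{Obstruction} is singular, so that theorem does not address shifts with a bounded inverse.
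\end{remark}

\subsection{Organization of the paper}
Theorem~\ref{Obstruction} is proved in Section~\ref{sectionUB}. The rest of the paper proves Theorem~\ref{Construction}, by showing that a vector almost annihilated by $D+X$ must have at least $cr$ coordinates that are not too small.

Section~\ref{sectionVol} shows that the permutation gives a large volume to all sets of columns simultaneously. By Appendix~\ref{appendix}, it follows that an almost null vector cannot be negligible on a random sample of $cr$ coordinates. The sampled coordinates are fed into a small sparse matrix, studied in Section~\ref{sectionHub}, which forces many of its inputs to be significant as soon as one is. In Section~\ref{sectionProof} we apply this to left and right vectors, and conclude with one more sparse matrix which joins their supports.

Several of the tools have well-known ancestors. The separate treatment of concentrated and spread vectors goes back to \cite{RV08}. The use of expansion to rule out a steep drop in the ordered coordinates appears in \cite{LLTTY,RT}. Averaging over a single entry, as in Lemma~\ref{phases} and at the end of Section~\ref{sectionProof}, is in the spirit of \cite{AM}. The last step of Lemma~\ref{counting} is the usual random partition proof of a weak form of the set-pair inequality \cite{Bo}.

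\section{Proof of Theorem~\ref{Obstruction}}\label{sectionUB}

We choose $D$ at random. Let $P$ be the matrix of a uniform permutation $\pi$, so that $Pe_i=e_{\pi(i)}$. Let $j$ be uniform in $[N]$, with $P$, $j$ and $X$ independent, and set
\[
D=KP(I-e_je_j^*),\qquad T=P^{-1}X,\qquad g=\Big\lfloor\frac{N\log r}{4r}\Big\rfloor\le \frac N2 .
\]
By Fubini's theorem, it suffices to prove the estimate for fixed $X$ and random $(P,j)$.

A rooted cycle of length $k$ is a sequence of distinct indices $j_1,\dots,j_k$ such that $T_{j_{l+1},j_l}\ne0$ for all $l$, where $j_{k+1}=j_1$. It is encoded by the $k$-tuple of distinct positions $(\pi(j_{l+1}),j_l)$, at which $X$ is nonzero. A given $k$-tuple of positions can encode a cycle only if $k$ values of $\pi$ are as prescribed. The probability that $j$ lies on a cycle of length at most $g$ is therefore at most
\begin{equation}
\frac1N\sum_{k=1}^g\prod_{l=0}^{k-1}\frac{N+r-l}{N-l}\le\frac gNe^{2rg/N}\le\frac{\log r}{4\sqrt r}.
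\end{equation}
Outside this event, $(T^k)_{jj}=0$ for $1\le k\le g$. The vector $u=\sum_{k=0}^g(-T/K)^ke_j$ then satisfies $u_j=1$, and
\begin{equation}
P^{-1}(D+X)u=(K+T)u-Ke_j=-K(-T/K)^{g+1}e_j .
\end{equation}
Since $\|u\|\ge1$ and $\|T\|\le1$, we get $s_{\min}(D+X)\le K^{-g}$. Finally, if the law of $X$ is invariant under row permutations, then $P^{-1}X$ has the law of $X$ for each fixed $P$, and $D$ may be replaced by $K(I-e_je_j^*)$. \qed

\section{Volumes of sets of columns}\label{sectionVol}

For $S\subset[N]$, let $A_S$ be the matrix formed by the columns of $A$ indexed by $S$. Let $\vol(A_S)=\det(A_S^*A_S)^{1/2}$, with $\vol(A_\emptyset)=1$.

In this section $[N]$ is partitioned into two fixed parts, one of which may be empty. The permutation $\sigma$ is uniform among those preserving both parts, $M$ is given by \eqref{defM}, and $A=D+M$ for an arbitrary fixed matrix $D$. We first consider a single set of columns.

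\begin{lemma}\label{phases}
For every $S$, we have $\bbE[\vol(A_S)^{-1/2}\mid\sigma]\le2^{|S|}$.
\end{lemma}

\begin{proof}
The volume is at least the modulus of the minor with rows $\sigma(S)$ and columns $S$. This minor is affine in each $\zeta_j$, $j\in S$, and the coefficient of $\prod_{j\in S}\zeta_j$ is $\pm1$. For $\zeta$ uniform on the circle and $a,b\in\C$, a rotation gives
\[
\bbE|a\zeta+b|^{-1/2}\le|a|^{-1/2}\,\bbE|\operatorname{Im}\zeta|^{-1/2}\le2|a|^{-1/2}.
\]
It remains to integrate one variable at a time.
\end{proof}

A union bound over the sets of size $k$ would cost a factor $\binom Nk$, which we cannot afford. We avoid it by considering only minimal sets of small volume.

\begin{definition}
Let $\alpha=2^{-16}$ and $0<\eta\le1$. A set $S$ is \emph{$\eta$-critical} for $A$ if
\[
\vol(A_S)<\eta\alpha^{|S|}\qquad\text{and}\qquad\vol(A_S)<\alpha^{|S\setminus U|}\vol(A_U)\quad\text{for all }U\subsetneq S .
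\]
\end{definition}

This property depends only on $A_S$. If a matrix $A$ has no $\eta$-critical set, then
\begin{equation}\label{volumes}
\vol(A_S)\ge\eta\alpha^{|S|}\qquad\text{for all }S\subset[N].
\end{equation}
Indeed, if \eqref{volumes} fails, a minimizer of $\alpha^{-|S|}\vol(A_S)$ which is minimal for inclusion is critical.

\begin{theorem}\label{Critical}
With the notation above,
\begin{equation}
\sum_{S\subset[N]}2^{|S|}\,\bbP[S\text{ is $\eta$-critical for }D+M]\le\sqrt\eta .
\end{equation}
\end{theorem}

The proof rests on the following deterministic lemma.

\begin{lemma}\label{counting}
Let $Q$ be an $N\times k$ matrix with orthonormal columns, all of whose $k\times k$ minors are nonzero. For $U\subset[N]$, let $w(U)$ be the principal minor of $I-QQ^*$ indexed by $U$. Call a set $T$ of size $k$ \emph{tight} if $w(T)\le4^{-|T\setminus U|}w(U)$ for all $U\subset T$. Then there are at most $16^k$ tight sets.
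\end{lemma}

\begin{proof}
We may assume $N\ge2k$, since otherwise $2^N\le4^k$. Let $q_i$ be the rows of $Q$, and $G_U=\sum_{i\in U}q_i^*q_i$. Then $w(U)=\det(I-G_U)=\det G_{U^c}$, which is positive for $|U|\le k$. The Hadamard--Fischer inequality $w(U\cup T')w(U\cap T')\le w(U)w(T')$ shows that
\begin{equation}\label{union}
w(U\cup T')\le4^{-|T'\setminus U|}w(U)
\end{equation}
for every tight $T'$ and every $U\subset[N]$.

For each tight $T$, choose a set $B_T$ of size $k$, disjoint from $T$, which maximizes $\det G_{B_T}$. Let $\hat T\supset T$ be the union of all tight sets disjoint from $B_T$, and let $m=|\hat T\setminus T|$. Repeated use of \eqref{union} gives the first inequality in
\[
4^m\le\frac{w(T)}{w(\hat T)}=\frac{\det(G_{\hat T^c}+G_{\hat T\setminus T})}{\det G_{\hat T^c}}\le\frac{\det(G_{B_T}+G_{\hat T\setminus T})}{\det G_{B_T}}\le\binom{k+m}k\le2^{k+m}.
\]
The second holds because $G_{\hat T^c}\succeq G_{B_T}\succ0$. The third follows from the Cauchy--Binet formula and the choice of $B_T$. Hence $m\le k$, and at most $4^k$ tight sets are disjoint from $B_T$.

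Now let $\Omega$ be a uniform random subset of $[N]$, and count the tight sets $T$ such that $T\subset\Omega$ and $B_T\cap\Omega=\emptyset$. By the previous paragraph, this count never exceeds $4^k$. Its expectation is $4^{-k}$ times the number of tight sets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Critical}]
Being critical is an open condition on the matrix. By Fatou's lemma we may thus assume that all minors of $D$ are nonzero. Fix $S$ of size $k\ge1$. Let $V$ be the range of $D_S$, and let the columns of $Q$ be an orthonormal basis of $V$.

Suppose that $S$ is critical, and let $U\subsetneq S$. Set $V'=V+\spn\{e_i:i\in\sigma(U)\}$. The ratio $w(\sigma(S))/w(\sigma(U))$ is the squared volume of the vectors $e_{\sigma(j)}$, $j\in S\setminus U$, after projection on $V'^\perp$. Up to phases, these projections are those of the columns $Ae_j$. Since $V'$ contains the range of $A_U$,
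\[
\frac{w(\sigma(S))}{w(\sigma(U))}\le\frac{\vol(A_S)^2}{\vol(A_U)^2}\le4^{-|S\setminus U|}.
\]
Thus $\sigma(S)$ is one of at most $16^k$ tight sets, which are determined by $D$ and $S$.

The sets of size $k$ fall into at most $k+1$ classes, according to the sizes of their intersections with the two parts, and $\sigma(S)$ is uniform in the class of $S$. Consequently,
\[
\sum_{|S|=k}\bbP[\sigma(S)\text{ is tight}]\le(k+1)16^k\le32^k .
\]
By Lemma~\ref{phases} and Markov's inequality, $\bbP[\vol(A_S)<\eta\alpha^k\mid\sigma]\le\sqrt\eta\,128^{-k}$. The sum in the theorem is therefore at most $\sqrt\eta\sum_{k\ge1}(2\cdot32/128)^k=\sqrt\eta$.
\end{proof}

\section{A sparse matrix which spreads vectors}\label{sectionHub}

Let $d=2160$. We define a random $n\times2n$ matrix $E$ by the configuration model. Each column carries $d$ half-edges, each row carries $2d$, and the two families are matched uniformly at random. Each edge receives an independent weight, uniform in the annulus $\{1/2\le|z|\le1\}$. The entry $E_{ia}$ is the total weight of the edges between row $i$ and column $a$. Thus $\|E\|\le2d$. For a vector $y$, we denote by $y_{(k)}$ the $k$-th largest modulus of its coordinates.

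\begin{theorem}\label{Hub}
There are absolute constants $\delta\in(0,1/10)$, $C$ and $n_0$ such that the following holds for $n\ge n_0$ and $\kappa\ge2$. Let $H$ be a fixed $n\times2n$ matrix with $\|H\|\le\kappa$, and let $V_0\subset\C^n$ be a fixed subspace of dimension at most $\delta n$. With probability at least $1-n^{-2}$, there is a set $\cC\subset[2n]$, omitting at most $\delta n$ indices, such that
\begin{equation}
\max_{a\in\cC}|y_a|\le\kappa^{C\log n}\Big(\dist\big((H+E)y,V_0\big)+y_{(\lceil\delta n\rceil)}\Big)\qquad\text{for all }y\in\C^{2n}.
\end{equation}
\end{theorem}

\subsection{The choice of the set $\cC$}
Let $\cE$ be the event that every set of $k\le2\delta n$ columns has at least $0.9dk$ neighboring rows. When the $dk$ edges of such a set are revealed one at a time, each lands in a row already visited with conditional probability at most $2dk/n$. If $\delta$ is small enough, we obtain
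\begin{equation}
\bbP[\cE^c]\le\sum_{1\le k\le2\delta n}\binom{2n}k2^{dk}\Big(\frac{2dk}n\Big)^{dk/10}\le\sum_{1\le k\le2\delta n}\Big(\frac kn\Big)^{10k}\le n^{-9}.
\end{equation}
This fixes $\delta$. We take $n_0\ge1/\delta$.

We now discard the columns whose edges are mostly absorbed by $V_0$ or by columns already discarded. Start with $\cF=\emptyset$. Given $\cF$, let
\[
V=V_0+\spn\{(H+E)e_a:a\in\cF\},
\]
let $Q$ be the orthogonal projection on $V^\perp$, and let $\cB=\{i:Q_{ii}<1/2\}$. Reveal all edges at the columns of $\cF$ and at the rows of $\cB$, with their weights. If some column outside $\cF$ has at least $d/2$ edges into $\cB$, add the first such column to $\cF$ and repeat. Otherwise stop, and set $\cC=[2n]\setminus\cF$.

The set $\cB$ increases along this procedure, and $|\cB|\le2\dim V\le2\delta n+2|\cF|$. The set $\cF$ has at most $|\cB|+d|\cF|/2$ neighbors. On $\cE$, as long as $|\cF|\le2\delta n$, we get $0.4d|\cF|\le2\delta n+2|\cF|$, and so $|\cF|\le\delta n$. Since $\cF$ grows by one element at a time, the final set satisfies $|\cF|\le\delta n$ on $\cE$.

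From now on we condition on an outcome of the procedure with $|\cF|\le\delta n$, and write $\bbP'$ for the conditional probability. The final projection $Q$ is then fixed. The unrevealed half-edges are matched uniformly, with independent weights of the original law. Every column of $\cC$ has at least $d/2$ unrevealed edges, so there are at least $0.9dn$ in all. Each of them ends in a row $i$ with $Q_{ii}\ge1/2$.

\subsection{An estimate for a fixed vector}

\begin{lemma}\label{smallball}
Let $\Gamma$ be larger than a suitable absolute constant, and let $1\le k\le\delta n$. Let $x$ be a fixed vector supported on at most $2k$ indices of $\cC$, with at least $k/2$ coordinates of modulus in $[1/2,2\Gamma]$. Then
\begin{equation}
\bbP'\big[\|Q(H+E)x\|^2\le k/\Gamma\text{ and }\cE\big]\le\Big(\frac k{\Gamma n}\Big)^{10k}.
\end{equation}
\end{lemma}

\begin{proof}
Select $k_1=\lceil k/2\rceil$ of the coordinates of modulus in $[1/2,2\Gamma]$, and $d/2$ unrevealed half-edges at each of these columns. This gives $m=dk_1/2$ edges, with $dk/4\le m\le dk/2$. Condition on all the other edges at the support of $x$, and on their weights. If $i_1,\dots,i_m$ are the rows of the selected edges, then
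\[
Q(H+E)x=w+Qz,\qquad z=\sum_{l=1}^mz_le_{i_l},\qquad\tfrac14\le|z_l|\le2\Gamma,
\]
where $w$ is fixed. We bound the probability in two ways.

We first use the weights. On $\cE$, the set $T=\{i_1,\dots,i_m\}$ has at least $0.4dk_1\ge m/2$ elements. Condition on $i_1,\dots,i_m$ with $|T|\ge m/2$. Keep one selected edge for each row of $T$, condition on the weights of the others, and let $\xi\in\C^T$ be the vector of the remaining weights.

The principal submatrix of $Q$ indexed by $T$ has eigenvalues in $[0,1]$ and trace at least $|T|/2$. So at least $\nu=\lceil|T|/3\rceil$ of its eigenvalues are at least $1/4$. Hence $w+Qz$ is an affine function of $\xi$ whose linear part has $\nu$ singular values at least $1/4$. Our event thus confines the projection of $\xi$ on a fixed $\nu$-dimensional subspace to a ball of squared radius $16k/\Gamma$. The density of $\xi$ is at most $4^{|T|}$ times the standard complex Gaussian density. Since $\nu\ge m/6\ge k$, the probability is at most
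\begin{equation}\label{first}
4^{|T|}\frac{(16k/\Gamma)^\nu}{\nu!}\le(C/\Gamma)^\nu\le\Gamma^{-m/12}.
\end{equation}

We next use the positions. Let $z^{<l}$ and $z^{>l}$ be the sums of the terms of $z$ before and after the $l$-th. Then
\begin{equation}\label{split}
(w+Qz)_{i_l}=Q_{i_li_l}z_l+w_{i_l}+(Qz^{<l})_{i_l}+(Qz^{>l})_{i_l}.
\end{equation}
Each row occurs at most $2d$ times among the $i_l$. On our event, therefore, $\sum_l|(w+Qz)_{i_l}|^2\le8m/\Gamma$, and the left side of \eqref{split} has modulus below $1/32$ for at least $m/2$ values of $l$. But $|Q_{i_li_l}z_l|\ge1/8$. So one of the last three terms of \eqref{split} has modulus at least $1/32$ for at least $m/6$ values of $l$.

The vectors $z$, $Qz^{<l}$ and $Qz^{>l}$ have squared norm at most $C\Gamma^2k$. So does $w$, unless our event is empty. Each of these vectors thus has at most $C\Gamma^2k$ coordinates of modulus at least $1/32$. Reveal the selected edges with their weights, in increasing order for the terms $w_{i_l}$ and $(Qz^{<l})_{i_l}$, and in decreasing order for the term $(Qz^{>l})_{i_l}$. The relevant vector is then known before $i_l$ is revealed, and $i_l$ equals any given row with conditional probability at most $2d/(0.9dn-2dk)\le4/n$. The probability is therefore at most
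\begin{equation}\label{second}
3\cdot2^m(C\Gamma^2k/n)^{m/6}\le(\Gamma^3k/n)^{m/6}.
\end{equation}

The geometric mean of \eqref{first} and \eqref{second}, with exponents $8/9$ and $1/9$, is $(k/(\Gamma n))^{m/54}$. Since $m/54\ge dk/216=10k$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{Hub}}
Let $\Gamma=2^\gamma=C_1\kappa^2$, with $C_1$ a large absolute constant. For $1\le k\le\delta n$, let $\cX_k$ be the set of vectors $x$ supported on $\cC$ such that
\[
x_{(k)}=1\qquad\text{and}\qquad x_{(j)}\le(k/j)^\gamma\quad\text{for all }j .
\]
For $x\in\cX_k$, define $x'$ by rounding the $2k$ largest coordinates to the nearest point of $\Gamma^{-1}\Z[i]$, and replacing the others by zero. Then
\begin{equation}\label{approx}
\|x-x'\|^2\le k\Gamma^{-2}+\sum_{j>2k}(k/j)^{2\gamma}\le4k\Gamma^{-2}.
\end{equation}
The coordinates of $x$ of rank between $k/2$ and $k$ have modulus in $[1,\Gamma]$, so Lemma~\ref{smallball} applies to $x'$.

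To count the vectors $x'$, note that
\[
\prod_a(1+\Gamma|x'_a|)\le\prod_{j\le2k}3(2k/j)^\gamma\le(3e^\gamma)^{2k}.
\]
Since $e^6\le2^9$, their number is at most
\[
\binom{2n}{2k}(3e^\gamma)^{6k}\Big(\sum_{z\in\Z[i]}(1+|z|)^{-3}\Big)^{2k}\le\Big(\frac{C\Gamma^9n^2}{k^2}\Big)^k .
\]
By Lemma~\ref{smallball}, outside $\cE^c$ and an event of probability at most $\sum_{k\le\delta n}(k/n)^{8k}\le n^{-7}$, all these vectors satisfy $\|Q(H+E)x'\|^2>k/\Gamma$. By \eqref{approx}, we then have
\begin{equation}\label{onXk}
\|Q(H+E)x\|\ge\sqrt{\frac k\Gamma}-\frac{2(\kappa+2d)\sqrt k}{\Gamma}\ge\frac1{2\sqrt\Gamma}\qquad\text{for all }k\le\delta n,\ x\in\cX_k .
\end{equation}

Now let $y\in\C^{2n}$, and let $x$ be its restriction to $\cC$, which we may assume nonzero. Choose $k$ maximizing $k^\gamma x_{(k)}$, so that $x_{(1)}\le(2n)^\gamma x_{(k)}$. If $k>\delta n$, then $x_{(k)}\le y_{(\lceil\delta n\rceil)}$. Otherwise $x/x_{(k)}\in\cX_k$. Since $Q$ annihilates $V_0$ and the columns of $H+E$ indexed by $\cF$, the bound \eqref{onXk} gives
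\[
x_{(k)}\le2\sqrt\Gamma\,\|Q(H+E)y\|\le2\sqrt\Gamma\,\dist((H+E)y,V_0).
\]
Finally $2\sqrt\Gamma(2n)^\gamma\le\kappa^{C\log n}$, which proves the theorem. \qed

\section{Proof of Theorem~\ref{Construction}}\label{sectionProof}

\subsection{The random matrix}
Let $n\le N/2$ be larger than a suitable absolute constant. To a map $\iota:[n]\to[2N]$ we associate the operator $\Pi_\iota:\C^N\to\C^{2n}$ defined by
\begin{equation}
(\Pi_\iota u)_a=u_a,\qquad(\Pi_\iota u)_{n+a}=\frac{u_{\iota(a)}}{|\iota^{-1}(\iota(a))|}\qquad\text{for }a\in[n],
\end{equation}
with the convention $u_j=0$ for $j>N$. Its norm is at most $\sqrt2$, and each of its rows has at most one nonzero entry.

We also fix a bipartite graph on two copies of $[2n]$, with degrees bounded by an absolute constant $d_1$, in which any two sets of at least $\delta n$ vertices on opposite sides are joined by an edge. Such a graph exists, since the union of $d_1$ independent uniform perfect matchings fails to have this property with probability at most $16^n(1-\delta/2)^{\delta nd_1}<1$.

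We use the following independent ingredients.
\begin{enumerate}
\item The matrix $M$ of Section~\ref{sectionVol}, for the partition into $[n]$ and its complement.
\item Two copies $E,E'$ of the matrix of Section~\ref{sectionHub}.
\item Two uniform random maps $\iota,\iota':[n]\to[2N]$. We write $\Pi=\Pi_\iota$ and $\Pi'=\Pi_{\iota'}$.
\item A $2n\times2n$ matrix $Y$, whose entries are independent and uniform in the unit disk on the edges of the fixed graph, and zero elsewhere.
\end{enumerate}
Extending $E$ and $E'$ by $N-n$ zero rows, we define
\begin{equation}
W=E\Pi+(E'\Pi')^*+\Pi'^*Y\Pi .
\end{equation}
Each entry of $E$, $E'$ or $Y$ contributes to at most one entry of $W$. So there is an absolute constant $C_0\ge2$ such that $W$ has at most $C_0n$ nonzero entries and $\|M+W\|\le C_0$.

\begin{theorem}\label{Main}
Let $K\ge2$, $\|D\|\le K$ and $A=D+M+W$. Then
\begin{equation}
\bbP\big[s_{\min}(A)\le K^{-C(N/n)\log n}\big]\le Cn^{-2}.
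\end{equation}
\end{theorem}

Let us first deduce Theorem~\ref{Construction}. If $r$ exceeds a large absolute constant, take $n=\lfloor r/C_0\rfloor$ and $X=(M+W)/C_0$, and apply Theorem~\ref{Main} to $C_0D$. Otherwise take $W=0$ and $X=M/C_0$, with the trivial partition. By Lemma~\ref{phases}, $|\det(C_0D+M)|\ge16^{-N}$ except with probability $2^{-N}\le1/r$. On this event $s_{\min}(D+X)\ge K^{-CN}$, which suffices for bounded $r$.

In both cases, we finally multiply $X$ on the left by an independent uniform permutation matrix $P$. This makes the permutation uniform. It preserves the estimate, since $D+PX=P(P^{-1}D+X)$.

\subsection{Almost null vectors are spread}

\begin{lemma}\label{spread}
There is $\Lambda=K^{C(N/n)\log n}$ such that, with probability at least $1-Cn^{-2}$, for all $u,v\in\C^N$,
\begin{equation}\label{spreadeq}
\|u\|\le\Lambda\big(\|Au\|+(\Pi u)_{(\lceil\delta n\rceil)}\big),\qquad\|v\|\le\Lambda\big(\|A^*v\|+(\Pi'v)_{(\lceil\delta n\rceil)}\big).
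\end{equation}
\end{lemma}

\begin{proof}
We prove the first inequality. The second follows by taking adjoints, because $M^*$ has the law of $M$, and we only use that $Y$ is bounded and independent of the other ingredients.

\smallskip
\emph{Step 1: elimination of the last $N-n$ coordinates.}
Write $A=A_0+(E+\Pi'^*Y)\Pi$, where $A_0=D+M+(E'\Pi')^*$. Split $u=(u^1,u^2)$ and $Au=(f^1,f^2)$ along $\C^n\oplus\C^{N-n}$, and put $y=\Pi u$. Since $u^1$ is the first half of $y$, we have
\begin{equation}
f^1=(B_1+E)y+A_{12}u^2,\qquad f^2=B_2y+A_{22}u^2,
\end{equation}
where $A_{12}$ and $A_{22}$ are blocks of $A_0$. The four matrices $B_1,B_2,A_{12},A_{22}$ do not depend on $(E,\iota)$. Their norms, and that of $A$, are at most $K_1=K+C$.

The matrix $A_{22}$ is the lower diagonal block of $D+M$. By Lemma~\ref{phases} in dimension $N-n$, $|\det A_{22}|\ge16^{-N}$ except with probability $2^{-N}$. On this event, with $\omega=(16K_1)^{N/(\delta n)}$, at most $\delta n$ singular values of $A_{22}$ are smaller than $1/\omega$. So $A_{22}^{-1}=R_0+R_1$, where $\|R_0\|\le\omega$ and $R_1$ has rank at most $\delta n$.

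Let $H=B_1-A_{12}R_0B_2$, and let $V_0$ be the range of $A_{12}R_1$. Eliminating $u^2$, we get
\[
(H+E)y=f^1-A_{12}R_0f^2-A_{12}R_1(f^2-B_2y).
\]
With $\kappa=2K_1^2\omega\le K^{CN/n}$, we thus have $\|H\|\le\kappa$ and $\dist((H+E)y,V_0)\le\kappa\|Au\|$. Since $H$ and $V_0$ do not depend on $E$, Theorem~\ref{Hub} applies. Except with probability $n^{-2}$, it provides a set $\cC$ such that
\begin{equation}\label{oncore}
\max_{a\in\cC}|(\Pi u)_a|\le K^{C(N/n)\log n}\big(\|Au\|+(\Pi u)_{(\lceil\delta n\rceil)}\big)\qquad\text{for all }u .
\end{equation}
On the exceptional events of this step we set $\cC=[2n]$. Note that $\cC$ is a function of the ingredients other than $\iota$.

\smallskip
\emph{Step 2: volumes.}
Let $\cC'=\{a\in[n]:n+a\in\cC\}$, so that $|\cC'|\ge n/2$, and let $J=\iota(\cC')\cap[N]$. Define $\tilde A$ in the same way as $A$, but with $\iota(a)$ replaced by $2N$ for all $a\in\cC'$. The $j$-th column of $\Pi$ depends on $\iota$ only through $\iota^{-1}(j)$. Hence $A$ and $\tilde A$ have the same columns outside $J$.

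Let $\cG$ be the $\sigma$-field generated by the ingredients other than $\iota$, and by the values of $\iota$ outside $\cC'$. The matrix $\tilde A$ is $\cG$-measurable and has norm at most $K_1$. Given $\cG$, the values $\iota(a)$, $a\in\cC'$, are independent and uniform in $[2N]$. For every $S\subset[N]$, therefore,
\[
\bbP[S\cap J=\emptyset\mid\cG]\ge\Big(1-\frac{|S|}{2N}\Big)^n\ge2^{-|S|}.
\]
Since $A_S=\tilde A_S$ when $S\cap J=\emptyset$, it follows that
\[
\bbP[S\text{ is $\eta$-critical for }\tilde A]\le2^{|S|}\,\bbP[S\text{ is $\eta$-critical for }A].
\]
We apply Theorem~\ref{Critical} to $A=(D+W)+M$, conditionally on $W$, which is independent of $M$ here. Taking $\eta=n^{-4}$, we see that $\tilde A$ satisfies \eqref{volumes} except with probability $n^{-2}$.

\smallskip
\emph{Step 3: deletion of the sampled columns.}
Condition on $\cG$, and assume that $\tilde A$ satisfies \eqref{volumes}. Draw a Poisson number, of mean $n/4$, of independent uniform points of $[2N]$. They cover each $j\in[N]$ independently with probability $1-e^{-t}$, where $t=n/(8N)$. Since $|\cC'|\ge n/2$, the covered subset of $[N]$ can be coupled so as to lie in $J$, except with probability $e^{-cn}$.

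We now use Theorem~\ref{Deletion} of the appendix, with $L=8\log n$ and $1/s\le C(N/n)\log K$. Its bound is at most $n^{10}$ for large $n$. By Markov's inequality, except with probability $n^{-2}+e^{-cn}$,
\[
s_{\min}(A_{J^c})=s_{\min}(\tilde A_{J^c})\ge n^{-6/s}\ge K^{-C(N/n)\log n}.
\]
Writing $u_J$ for the restriction of $u$ to $J$, we deduce that
\[
\|u\|\le\|u_J\|+n^{6/s}\big(\|Au\|+K_1\|u_J\|\big).
\]
Since $\|u_J\|\le n^{3/2}\max_{a\in\cC}|(\Pi u)_a|$, the lemma follows from \eqref{oncore}.
\end{proof}

\subsection{Proof of Theorem~\ref{Main}}
By Lemma~\ref{phases}, $R=A^{-1}$ exists almost surely. Let $(b,a)$ be an edge of the fixed graph. The matrix $A$ depends on $\xi=Y_{ba}$ through a term of rank at most one, and
\begin{equation}
\frac{\partial R_{ij}}{\partial\xi}=-(R\Pi'^*)_{ib}(\Pi R)_{aj}.
\end{equation}
When the other variables are fixed, $R_{ij}$ is a quotient of two affine functions of $\xi$, by Cramer's rule. Either it vanishes identically, or its logarithmic derivative is a sum of at most two terms of the form $\pm1/(\xi-z)$. In both cases, the inequality
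\begin{equation}\label{logder}
|(R\Pi'^*)_{ib}|\,|(\Pi R)_{aj}|\le N^3|R_{ij}|
\end{equation}
fails with probability at most $8N^{-6}$. It thus holds for all $i,j$ and all edges, except with probability $CN^{-3}$.

Assume that \eqref{spreadeq} and \eqref{logder} hold. Choose $i,j$ such that $\mu=|R_{ij}|$ is maximal, and suppose that $\mu\ge2\Lambda$. We apply \eqref{spreadeq} to $u=Re_j$ and $v=R^*e_i$, whose norms are at least $\mu$. We find at least $\delta n$ indices $a$ with $|(\Pi R)_{aj}|\ge\mu/(2\Lambda)$, and at least $\delta n$ indices $b$ with $|(R\Pi'^*)_{ib}|\ge\mu/(2\Lambda)$. One of these pairs $(b,a)$ is an edge, and \eqref{logder} gives $\mu\le4N^3\Lambda^2$.

In all cases, then, $\|R\|\le N\mu\le4N^4\Lambda^2$. Since $\log N\le C(N/n)\log n$, this proves Theorem~\ref{Main}. \qed

\appendix
\section{Deletion of random columns}\label{appendix}

A bounded matrix satisfying \eqref{volumes} can have exponentially small singular values. An example is the bidiagonal matrix with $1$ on the diagonal and $2$ below it, for which all volumes are at least one. If a fraction $t$ of its columns is deleted at random, the longest surviving run has length about $t^{-1}\log(tN)$, and $\log(1/s_{\min})$ is of that order. We show that no bounded matrix with large volumes does essentially worse. For a rectangular matrix $B$, we write $s_{\min}(B)=\min_{\|x\|=1}\|Bx\|$, with the value $+\infty$ if $B$ has no columns.

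\begin{theorem}\label{Deletion}
Let $\alpha,\eta,t\in(0,1]$. Let $A$ be a fixed $N\times N$ matrix with $\|A\|\le K$ and $\vol(A_S)\ge\eta\alpha^{|S|}$ for all $S\subset[N]$. Set
\[
\beta=1+\log\frac{K^2+1}{\alpha^2},\qquad L=2\log\frac1\eta,\qquad s=\frac t{4\beta}.
\]
If $J$ contains each index independently with probability $1-e^{-t}$, then
\begin{equation}
\bbE\big[s_{\min}(A_{J^c})^{-2s}\big]\le2+2(tN+L)e^L .
\end{equation}
\end{theorem}

Let $G=A^*A$, which is positive definite. Deleting a column amounts to observing one coordinate of a Gaussian vector of covariance $G^{-1}$, so the question is related to filtering with intermittent observations \cite{Si}. We follow a potential built from determinants along a random process, as is done in a different setting in \cite{SSS}.

We identify $x\in[0,1]^N$ with a diagonal matrix, and write $G[S]$ for the principal submatrix indexed by $S$. Define
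\begin{equation}
\Phi_J(x)=\log\frac{\det(G+x)[J^c]}{\det G[J^c]}\ge0,\qquad\Phi=\Phi_\emptyset .
\end{equation}
For $j\notin J$, the derivative $\partial_j\Phi_J(x)$ is the diagonal entry at $j$ of the inverse of $(G+x)[J^c]$. By the Schur complement formula, $0<\partial_j\Phi_J\le\partial_j\Phi$.

The first step is to find a path from $0$ to $\one=(1,\dots,1)$ along which the increase of $\Phi$ is shared evenly among the coordinates. Allocation by path integrals is a classical device in cooperative game theory \cite{AS}.

\begin{lemma}\label{path}
There is a smooth path $x:[0,\tau_1]\to[0,1]^N$ from $0$ to $\one$, nondecreasing in each coordinate, such that the numbers $a_j=\int_0^{\tau_1}\partial_j\Phi(x(\tau))\dot x_j(\tau)\,d\tau$ satisfy
\begin{equation}
\sum_{j=1}^N(a_j-\beta)_+\le L .
\end{equation}
\end{lemma}

\begin{proof}
Since $I-(G+I)^{-1}\succeq G/(K^2+1)$, the assumption on volumes gives, for every $S$,
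\begin{equation}\label{marginal}
\Phi(\one)-\Phi(\one_{S^c})=-\log\det\big(I-(G+I)^{-1}\big)[S]\le(\beta-1)|S|+L .
\end{equation}
Fix a smooth nondecreasing function $h$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $p\in[0,\infty)^N$, consider the path $x_j(\tau)=h(\tau-p_j)$, which reaches $\one$ by time $\tau_1=1+\max_jp_j$. Set
\[
\Psi(p)=\int_0^\infty\big(\Phi(\one)-\Phi(x(\tau))\big)\,d\tau .
\]
Then $\partial\Psi/\partial p_j=a_j$. Applying \eqref{marginal} to $S=\{j:p_j+1>\tau\}$ for $\tau<\tau_1$, we get
\[
\Psi(p)\le(\beta-1)\sum_j(p_j+1)+L(1+\max_jp_j).
\]
Thus $\Psi(p)-\beta\sum_jp_j-L\max_jp_j$ tends to $-\infty$ at infinity, and attains its maximum on $[0,\infty)^N$. At a maximizer, its one-sided derivative in the direction $\one_S$ is nonpositive. Hence $\sum_{j\in S}a_j\le\beta|S|+L$ for every $S$. We take $S=\{j:a_j>\beta\}$.
\end{proof}

We now introduce the potential
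\begin{equation}
Z_J(x)=s^2\int_0^\infty\Phi_J(e^{-\ell}x)e^{s\ell}\,d\ell ,
\end{equation}
which is finite since $s\le1/4$. We will use twice the elementary bound
\begin{equation}\label{elementary}
s^2\int_0^\infty(\rho-\ell)_+e^{s\ell}\,d\ell=e^{s\rho}-1-s\rho\ge\tfrac12e^{s\rho}-1,\qquad\rho\ge0 .
\end{equation}
The next lemma says that if the potential grows quickly with $x_j$, then deleting the column $j$ reduces it by a large amount.

\begin{lemma}\label{drift}
For $j\notin J$, let $\Delta_j=Z_J(x)-Z_{J\cup\{j\}}(x)$. Then $0\le\Delta_j\le Z_J(x)$, and
\begin{equation}
\partial_jZ_J(x)\le4s(1+\Delta_j)\,\partial_j\Phi(x).
\end{equation}
\end{lemma}

\begin{proof}
Let $v(\ell)=(\partial_j\Phi_J)(e^{-\ell}x)$. This function is nondecreasing. Moreover $v(\ell)\le e^\ell v(0)$, because $G+e^{-\ell}x\succeq e^{-\ell}(G+x)$. With $\rho=\log(v(\infty)/v(0))$, we thus have $v(\ell)\le v(0)e^{\min(\ell,\rho)}$. On the one hand, this gives
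\[
\partial_jZ_J(x)=s^2\int_0^\infty e^{-\ell}v(\ell)e^{s\ell}\,d\ell\le s^2v(0)e^{s\rho}\Big(\frac1s+\frac1{1-s}\Big)\le2s\,v(0)e^{s\rho}.
\]
On the other hand, by Cramer's rule,
\[
\Phi_J(e^{-\ell}x)-\Phi_{J\cup\{j\}}(e^{-\ell}x)=\log\frac{v(\infty)}{v(\ell)}\ge(\rho-\ell)_+ .
\]
So $\Delta_j\ge0$, and \eqref{elementary} gives $e^{s\rho}\le2(1+\Delta_j)$. Since $v(0)\le\partial_j\Phi(x)$ and $Z_{J\cup\{j\}}\ge0$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Deletion}]
Take the path of Lemma~\ref{path}. Let $a_j(\tau)$ be the integral defining $a_j$, stopped at time $\tau$, and let $\theta_j=\min(1,\beta/a_j)$. Let $J_\tau$ contain each $j$ independently with probability $1-\exp(-4s\theta_ja_j(\tau))$, and set
\[
z(\tau)=\bbE\,Z_{J_\tau}(x(\tau)).
\]
This is a finite sum of differentiable functions, and $z(0)=0$. Since $Z_J$ does not depend on $x_j$ for $j\in J$, differentiation and Lemma~\ref{drift} give
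\[
\dot z=\bbE\sum_{j\notin J_\tau}\big(\dot x_j\,\partial_jZ_{J_\tau}-4s\theta_j\dot a_j\Delta_j\big)\le4s\sum_{j=1}^N\dot a_j\big(1+(1-\theta_j)z\big).
\]
By Lemma~\ref{path}, $\sum_j(1-\theta_j)a_j\le L$ and $\sum_ja_j\le\beta N+L$. Gronwall's inequality then yields
\[
z(\tau_1)\le4s(\beta N+L)e^{4sL}\le(tN+L)e^L .
\]

For any set $U$, put $\lambda=s_{\min}(A_{U^c})^{-2}$. Then $\Phi_U(e^{-\ell}\one)\ge\log(1+e^{-\ell}\lambda)$, so that $\lambda^s\le2+2Z_U(\one)$, by \eqref{elementary} if $\lambda\ge1$ and trivially otherwise. This proves the announced bound for the random set $J_{\tau_1}$. Finally $4s\theta_ja_j\le t$, so we can couple $J_{\tau_1}\subset J$, and deleting more columns can only increase $s_{\min}$.
\end{proof}

\end{document}
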